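# Sets of Translations That Force Monotonicity of Hemicontinuous Operators on UMD Spaces, with Existence Results and Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a hemicontinuous operator on an open convex subset of a Banach space $E$, and suppose that $F-\zeta$ is quasimonotone for every $\zeta$ in a set $Z\subset E^*$. When $E$ is a UMD space, we prove that this hypothesis forces monotonicity if and only if $Z$ is not projectively $\gamma$-bounded. The "if" part holds in every Banach space. In particular, on $L^p$ and $W^{m,p}$ with $1<p<\infty$, an arbitrarily small ball of translations forces monotonicity exactly when $p>2$. For continuous functions, quasiconvexity under all small linear perturbations forces convexity exactly when $E$ has no equivalent 2-uniformly convex norm. We also show that three non-collinear translations make $F$ locally bounded and pseudomonotone in the sense of Brezis. This yields solutions and optimal controls for coercive mixed equilibrium problems in reflexive spaces, with data unrelated to $Z$.

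**Keywords** Stable quasimonotonicity · $\gamma$-Boundedness · Cotype · Mixed equilibrium problem · Optimal control

**Mathematics Subject Classification** 47H05 · 46B09 · 49J40 · 90C33

## 1 Introduction

In equilibrium problems and hemivariational inequalities, the main operator is usually accompanied by a load, a control or a nonsmooth lower order term. Quasimonotonicity can be destroyed by adding a constant. For this reason, many existence theorems assume *stable* quasimonotonicity: the operator must remain quasimonotone after translation by each element of a set $Z$ in the dual space (see [25–27]).

In [22], Liu, Migórski and Zeng developed this approach for quasi mixed equilibrium problems and their optimal control. There $Z$ is the range of the control operator or a set of generalized gradients. Chadli, Ansari and Yao [9] treated related problems by means of pseudomonotonicity in the topological sense of Brezis [6]. This raises two questions. For which $Z$ is stable quasimonotonicity really weaker than monotonicity? For which $Z$ does it give solvability under perturbations that do not belong to $Z$?

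Several sufficient conditions for monotonicity are known. The set $Z=E^*$ suffices [2]. After work of He [17] and of Isac and Motreanu [19], Hadjisavvas [15] showed that a line not orthogonal to the domain suffices; see also [12, 16]. These sets are unbounded. Stability with respect to a small ball has been studied as a weakening of monotonicity [1] and, for functions, of convexity [3, 8, 23].

The aim of this paper is to answer the two questions for hemicontinuous operators on open convex sets, the first in UMD spaces and the second in reflexive spaces.

Our main result (Theorem 3.6) states that a UMD space carries a nonmonotone operator that is stable with respect to $Z$ if and only if there are $e\ne0$ and $c\in\mathbb R$ such that
$$\inf_{\zeta\in Z}|\langle\zeta,e\rangle-c|>0\quad\text{and}\quad\Big\{\frac{\zeta}{\langle\zeta,e\rangle-c}:\zeta\in Z\Big\}\ \text{ is }\gamma\text{-bounded}.$$
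No assumption is made on $Z$, and the condition is necessary in every Banach space. Thus the answer depends on the geometry of the space. If $E$ does not have cotype 2, as with $W^{1,p}$ for $p>2$, then every ball forces monotonicity, and so does a suitable sequence tending to zero. For continuous functions and balls, we obtain a characterization valid in all Banach spaces (Theorem 3.8).

Concerning the second question, three non-collinear translations imply Brezis pseudomonotonicity (Theorem 3.1). Existence and optimal control then follow under the usual coercivity, with no relation between $Z$ and the other data. Theorem 4.3 describes exactly the sets $Z$ that guarantee solvability in an infinite-dimensional reflexive space.

The proof of necessity converts quasimonotonicity into a differential inequality of Burgers type and tests it against Gaussian measures. The first step borrows the kinetic formulation of conservation laws [21]. The converse uses Pisier's martingale construction [24].

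In the notation of [22], we take $f(x,y)=y-x$. The bifunctions $g,h$ enter our equilibrium problem but not our monotonicity hypothesis. Our existence results need the operator to be defined on an open convex set containing the constraint set, which [22] does not require.

Section 2 contains definitions and known tools. The monotonicity theorems are proved in Sect. 3. Section 4 treats existence and optimal control, and Sect. 5 gives examples.

## 2 Preliminaries

Let $E\neq\{0\}$ be a real Banach space, $D\subset E$ a nonempty open convex set, and $Z\subset E^*$ a nonempty set. We write $\rightharpoonup$ for weak convergence. The letters $\gamma_i$ denote independent standard Gaussian variables, $\varepsilon_i$ independent random signs, and $\mathbb E$ expectation.

**Definition 2.1** An operator $F:D\to E^*$ is called

- (i) *monotone* if $\langle Fy-Fx,y-x\rangle\ge0$ for all $x,y\in D$;
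- (ii) *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
- (iii) *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$;
- (iv) *$Z$-quasimonotone* if $F-\zeta$ is quasimonotone for every $\zeta\in Z$;
- (v) *hemicontinuous* if it is weak\* continuous on line segments;
- (vi) *Brezis pseudomonotone* if $x_n\rightharpoonup x$ in $D$ and $\limsup\langle Fx_n,x_n-x\rangle\le0$ imply $\liminf\langle Fx_n,x_n-y\rangle\ge\langle Fx,x-y\rangle$ for all $y\in E$.

Stable quasimonotonicity with respect to $Z$, in the sense of [27], is $(Z\cup\{0\})$-quasimonotonicity.

**Definition 2.2** The set $Z$ *forces monotonicity* if every hemicontinuous $Z$-quasimonotone operator on an open convex subset of $E$ is monotone.

The first part of the next definition is the usual notion of $\gamma$-boundedness [18, Ch. 8], applied to functionals.

**Definition 2.3** A set $S\subset E^*$ is *$\gamma$-bounded* if there is $C$ such that
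$$\sum_{i=1}^n\langle\zeta_i,d_i\rangle^2\le C\,\mathbb E\Big\|\sum_{i=1}^n\gamma_id_i\Big\|^2\qquad(n\ge1,\ \zeta_i\in S,\ d_i\in E).\tag{2.1}$$
The set $Z$ is *projectively $\gamma$-bounded* if there are $e\in E\setminus\{0\}$, $c\in\mathbb R$ and $\rho>0$ such that
$$|\langle\zeta,e\rangle-c|\ge\rho\qquad(\zeta\in Z)\tag{2.2}$$
and the set $Z_{e,c}:=\{\zeta/(\langle\zeta,e\rangle-c):\zeta\in Z\}$ is $\gamma$-bounded.

**Remark 2.4** Put $q_S(d)=\sup_{\zeta\in S}|\langle\zeta,d\rangle|$. The left side of (2.1) can be replaced by $\sum q_S(d_i)^2$. The following facts are immediate.

- (i) A $\gamma$-bounded set is bounded, and its translates are $\gamma$-bounded. A ball is $\gamma$-bounded exactly when $\sum\|d_i\|^2\le C\,\mathbb E\|\sum\gamma_id_i\|^2$, that is, when $E$ has cotype 2.
- (ii) If $q_S$ is dominated by a continuous Hilbertian seminorm, then $S$ is $\gamma$-bounded. This applies to bounded subsets of finite-dimensional subspaces.
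- (iii) A bounded set is projectively $\gamma$-bounded if and only if it is $\gamma$-bounded.

All martingales below are finite, dyadic and $E$-valued, and start at $0$. We denote their differences by $\Delta_k$ and their final value by $M=\sum\Delta_k$. The space $E$ is *UMD* if there is $C$ such that $\mathbb E\|\sum\pm\Delta_k\|^2\le C\,\mathbb E\|M\|^2$ for all martingales and all choices of signs. Hilbert spaces and closed subspaces of $L^p$, $1<p<\infty$, are UMD. A norm is *2-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^2$.

We use the following known results.

**Lemma 2.5** [18, 20, 24]

- (i) *If $|\lambda_i|\le1$, then $\mathbb E\|\sum\lambda_i\gamma_id_i\|^2\le\mathbb E\|\sum\gamma_id_i\|^2$.*
- (ii) *A UMD space is superreflexive, and in it $\mathbb E\|\sum\gamma_id_i\|^2\le C\,\mathbb E\|\sum\varepsilon_id_i\|^2$.*
- (iii) *A superreflexive space has an equivalent uniformly smooth norm. For such a norm, $L^2([0,1];E)$ is uniformly smooth.*
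- (iv) *A space with an equivalent 2-uniformly convex norm is superreflexive, and in it $\sum\mathbb E\|\Delta_k\|^2\le C\,\mathbb E\|M\|^2$.*

**Lemma 2.6** [11] *Let $K$ be a nonempty compact convex subset of $E$, and let $\Gamma(y)\subset K$, $y\in K$, be closed sets. If $\operatorname{conv}A\subset\bigcup_{y\in A}\Gamma(y)$ for each finite $A\subset K$, then $\bigcap_{y\in K}\Gamma(y)\ne\emptyset$.*

## 3 Monotonicity Theorems

Multiplication by an arbitrary positive function preserves quasimonotonicity. So regularity of a single generalized monotone operator can only be expected up to such a factor; compare [14]. We first show that three translations remove this freedom.

**Theorem 3.1** *Let $Z$ contain three non-collinear points, and let $F:D\to E^*$ be hemicontinuous and $Z$-quasimonotone.*

- (i) *If a net $x_\alpha\rightharpoonup x$ in $D$ satisfies $\limsup\langle Fx_\alpha,x_\alpha-x\rangle\le0$, then $Fx_\alpha\to Fx$ in the weak\* topology and $\langle Fx_\alpha,x_\alpha-x\rangle\to0$. In particular, $F$ is Brezis pseudomonotone.*
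- (ii) *$F$ is locally bounded and norm-to-weak\* continuous.*

*Proof* Fix $x\in D$. Subtracting $Fx$ from $F$ and from $Z$, we may assume $Fx=0$. Then $Z$ contains linearly independent elements $\zeta_1,\zeta_2$.

Let $d\in E$ and $\varepsilon>0$. By independence, we can write $d=d_1+d_2$ with $\langle\zeta_i,d_i\rangle=\varepsilon$ for $i=1,2$. By hemicontinuity, there is $s\in(0,1]$ such that $y_i=x+sd_i\in D$ and $\langle Fy_i-\zeta_i,d_i\rangle<0$. Hence $x$ has a weak neighborhood $\mathcal W$ on which
$$\langle Fy_i-\zeta_i,y-y_i\rangle>0,\qquad|\langle\zeta_i,y-x\rangle|\le s\varepsilon\qquad(i=1,2).$$
For $y\in\mathcal W\cap D$, quasimonotonicity gives $\langle Fy-\zeta_i,y-y_i\rangle\ge0$, and therefore $s\langle Fy,d_i\rangle\le\langle Fy,y-x\rangle+2s\varepsilon$. Adding the two inequalities, we obtain
$$\langle Fy,d\rangle\le\frac2s\langle Fy,y-x\rangle+4\varepsilon\qquad(y\in\mathcal W\cap D).\tag{3.1}$$

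For a net as in (i), this gives $\limsup\langle Fx_\alpha,d\rangle\le4\varepsilon$ for all $d$ and $\varepsilon$. So $Fx_\alpha\to0$ weak\*. With $d=0$ it gives $\liminf\langle Fx_\alpha,x_\alpha-x\rangle\ge-2\varepsilon$. This proves (i).

For (ii) we use the argument of [13]. Let $x_n\to x$ in norm and put $m_n=1+\|Fx_n\|\,\|x_n-x\|$. By (3.1), $\sup_n\langle Fx_n,d\rangle/m_n<\infty$ for every $d$. The uniform boundedness principle gives $\|Fx_n\|\le Cm_n$, so $(Fx_n)$ is bounded. Thus $F$ is bounded near $x$. Then $\langle Fx_n,x_n-x\rangle\to0$, and (i) gives continuity. □

**Remark 3.2** The paper [22] considers lower hemicontinuous multi-valued mappings. Suppose such a mapping has nonempty values on $D$ and three non-collinear quasimonotone translates. Normalizing $0\in F(x)$, the same proof gives (3.1) for every element of $F(y)$. The choice $y=x$ shows that $F(x)=\{0\}$. Hence the mapping is single-valued.

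Next we express quasimonotonicity as a differential inequality. No differentiability is needed.

**Lemma 3.3** *Let $O\subset\mathbb R^{1+n}$ be open and convex, and let $A=(A_0,\dots,A_n):O\to\mathbb R^{1+n}$ be continuous and quasimonotone. Suppose that $A_0$ has constant sign $\sigma\in\{-1,1\}$ and that $u=A_i/A_0$ is bounded, where $1\le i\le n$. Then*
$$\sigma\int_O\big(2u\,\partial_i\varphi-u^2\,\partial_0\varphi\big)\le0\qquad\text{for all }0\le\varphi\in W^{1,1}_0(O).\tag{3.2}$$

*Proof* By density, we may take $\varphi\in C_c^\infty(O)$. For $k\in\mathbb R$, let $v_k$ be the vector with $0$th coordinate $k$, $i$th coordinate $1$, and all other coordinates zero. Put
$$\chi_k=\operatorname{sign}\langle A,v_k\rangle=\sigma\operatorname{sign}(u+k).$$
For all but countably many $k$, the set $\{u=-k\}$ is null. For such $k$ and every $\eta>0$, quasimonotonicity gives $\chi_k(X+\eta v_k)\ge\chi_k(X)$ for almost every $X$ for which both points lie in $O$. Multiply by $\varphi(X)/\eta$, integrate, and let $\eta\downarrow0$. This yields
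$$\int_O\chi_k\,(\partial_i\varphi+k\,\partial_0\varphi)\le0.$$
Now integrate over $|k|\le\Lambda$, where $\Lambda\ge\sup|u|$. Since
$$\int_{-\Lambda}^{\Lambda}\operatorname{sign}(u+k)\,dk=2u,\qquad\int_{-\Lambda}^{\Lambda}k\operatorname{sign}(u+k)\,dk=\Lambda^2-u^2,$$
and $\int_O\partial_0\varphi=0$, we obtain (3.2). □

**Theorem 3.4** *In every Banach space, a set $Z$ that is not projectively $\gamma$-bounded forces monotonicity.*

*Proof* Let $F:D\to E^*$ be hemicontinuous, $Z$-quasimonotone and not monotone. We show that $Z$ is projectively $\gamma$-bounded.

**Step 1: the hyperplane.** Choose $x_0,x_0+e\in D$ such that the continuous function $\beta(t)=\langle F(x_0+te),e\rangle$ satisfies $\beta(0)>\beta(1)$. By quasimonotonicity, no number $\langle\zeta,e\rangle$ with $\zeta\in Z$ lies in $(\beta(1),\beta(0))$. Thus (2.2) holds with
$$c=\tfrac12(\beta(0)+\beta(1)),\qquad\rho=\tfrac12(\beta(0)-\beta(1)).$$

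Suppose first that $Z$ lies on a line with direction $\xi\ne0$. By hemicontinuity, we may move the point $x_0+e$ slightly along a segment and so assume from the start that $\langle\xi,e\rangle\ne0$. Then $Z_{e,c}$ is bounded and finite-dimensional, hence $\gamma$-bounded. From now on $Z$ is not collinear, so Theorem 3.1 applies.

**Step 2: a tube around the segment.** Choose $I=(t_0,t_1)\subset(0,1)$ such that
$$\beta(t_0)-c=\rho/3,\qquad\beta(t_1)-c=-\rho/3,\qquad|\beta-c|\le\rho/3\ \text{ on }I.$$
Choose $\omega\in C_c^\infty(I)$ that increases from $0$ to $1$ on an interval where $\beta-c>\rho/4$, stays equal to $1$, and then decreases to $0$ on an interval where $\beta-c<-\rho/4$. In particular, $\int|\omega'|=2$.

Put $b(x)=\langle Fx,e\rangle-c$. By Theorem 3.1(ii) and compactness of the segment, there are $r,L>0$ such that every point $x=x_0+te+v$ with $t\in I$ and $\|v\|<r$ belongs to $D$ and satisfies
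$$\|Fx\|\le L,\qquad|b(x)|\le\frac\rho2,\qquad b(x)\,\omega'(t)\ge\frac\rho8|\omega'(t)|.\tag{3.3}$$

**Step 3: one inequality for each translation.** Let $\zeta_1,\dots,\zeta_n\in Z$, and let $d_1,\dots,d_n\in E$ be not all zero. Put $W(y)=\sum y_id_i$ for $y\in\mathbb R^n$. Below, $\mathbb E$ is integration in $y$ against the standard Gaussian density $G$, and $|\cdot|$ is the Euclidean norm. After scaling the $d_i$, assume
$$\mathbb E\|W\|^2=\kappa^2,\qquad\kappa=r/4.$$
Define
$$\tau_i=\frac1{\langle\zeta_i,e\rangle-c},\qquad z_i=\tau_i\langle\zeta_i,d_i\rangle.$$
It suffices to bound $|z|$ by a constant depending only on $\rho,r,L$.

For $x^*\in E^*$ we have
$$\sum_i\langle x^*,d_i\rangle^2=\mathbb E\langle x^*,W\rangle^2\le\kappa^2\|x^*\|^2.\tag{3.4}$$
Hence $y\mapsto\|W(y)\|$ is $\kappa$-Lipschitz. The cutoff function
$$\Theta(y)=\min\{1,(2-2\|W(y)\|/r)^+\}$$
therefore satisfies $|\nabla\Theta|\le1/2$. By Chebyshev's inequality, $\mathbb E\Theta\ge3/4$.

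On $O=I\times\{y:\|W(y)\|<r\}$, evaluate $F$ and $b$ at $x=x_0+te+W(y)$, and put
$$a_i=\langle Fx,d_i\rangle,\qquad w_i=\frac{z_ib-a_i}{1-\tau_ib}.$$
By (2.2), (3.3) and (3.4),
$$|\tau_ib|\le\tfrac12,\qquad|a|\le L\kappa,\qquad|w|\le Q:=\rho|z|+2L\kappa.\tag{3.5}$$

Fix $i$. The pullback $A$ of $F-\zeta_i$ under $(t,y)\mapsto x$ is continuous and quasimonotone on $O$. Its components satisfy
$$A_0=\langle Fx-\zeta_i,e\rangle=-\frac{1-\tau_ib}{\tau_i},\qquad\frac{A_i}{A_0}=\frac{z_i-\tau_ia_i}{1-\tau_ib}=z_i+\tau_iw_i.$$
Apply Lemma 3.3 with $\sigma=-\operatorname{sign}\tau_i$ and $\varphi=\omega(t)\Theta(y)G(y)$. The terms involving only the constants $z_i$ and $z_i^2$ integrate to zero. Dividing by $|\tau_i|$, we get
$$\int_O(2z_iw_i+\tau_iw_i^2)\,\partial_t\varphi\le2\int_Ow_i\,\partial_{y_i}\varphi.$$
Summing over $i$ gives
$$\int_I\omega'\,\mathbb E\Big[\Theta\sum_i(2z_iw_i+\tau_iw_i^2)\Big]dt\le2\int_I\omega\,\mathbb E\big[w\cdot\nabla\Theta-\Theta\,w\cdot y\big]dt,\tag{3.6}$$
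where the integrands are taken to be zero outside $O$.

**Step 4: estimating both sides.** A direct computation gives
$$2z_iw_i+\tau_iw_i^2=z_i^2\,b\,\frac{2-\tau_ib}{(1-\tau_ib)^2}+\frac{\tau_ia_i^2-2z_ia_i}{(1-\tau_ib)^2}.$$
For $|s|\le1/2$ we have $(2-s)/(1-s)^2\ge1$ and $(1-s)^{-2}\le4$. By (3.3) and (3.5), the left side of (3.6) is therefore at least
$$\frac{3\rho}{16}|z|^2-8\Big(\frac{L^2\kappa^2}{\rho}+2L\kappa|z|\Big).$$

On the right side, $|w\cdot\nabla\Theta|\le Q/2$. To estimate $w\cdot y$ independently of $n$, expand
$$(1-\tau_ib)^{-1}=\sum_{k\ge0}(b/\rho)^k(\rho\tau_i)^k.$$
On $O$ this gives
$$|w\cdot y|\le\sum_{k\ge0}2^{-k}\Big(\frac\rho2\Big|\sum_i(\rho\tau_i)^kz_iy_i\Big|+L\Big\|\sum_i(\rho\tau_i)^ky_id_i\Big\|\Big).$$
Since $|\rho\tau_i|\le1$, Lemma 2.5(i) shows that the expectation of the last expression is at most $2(\rho|z|/2+L\kappa)=Q$. So the right side of (3.6) is at most $3Q$, and
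$$\frac{3\rho}{16}|z|^2\le(16L\kappa+3\rho)|z|+\frac{8L^2\kappa^2}{\rho}+6L\kappa.$$
This bounds $|z|$ in terms of $\rho,r,L$. By homogeneity, $Z_{e,c}$ satisfies (2.1). □

We now construct nonmonotone operators.

**Proposition 3.5** *Let $E$ be superreflexive, let $e\ne0$, and assume (2.2). Suppose that $q=q_{Z_{e,c}}$ satisfies*
$$\sum_k\mathbb E\,q(\Delta_k)^2\le C\,\mathbb E\|M\|^2\tag{3.7}$$
*for all martingales. Then there is a nonconvex $C^1$ function $\Psi:E\to\mathbb R$ such that $\Psi'-\zeta$ is pseudomonotone for every $\zeta\in Z$.*

*Proof* We may assume that the norm is uniformly smooth. Following Pisier [24], put $\Lambda=4C+1$ and
$$N(x)=\inf\Big\{\Lambda\,\mathbb E\|x+M\|^2-\sum_k\mathbb E\,q(\Delta_k)^2\Big\},$$
where the infimum is over all martingales. Jensen's inequality gives $\|x\|^2\le\mathbb E\|x+M\|^2$, and hence $\mathbb E\|M\|^2\le4\,\mathbb E\|x+M\|^2$. By (3.7), the expression in braces is at least $\mathbb E\|x+M\|^2$. Thus
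$$\|x\|^2\le N(x)\le\Lambda\|x\|^2.$$
Joining two martingales after a first step $\pm d$ gives
$$N(x)\le\tfrac12N(x+d)+\tfrac12N(x-d)-q(d)^2.$$
So $N$ is convex and continuous, and each function $\lambda\mapsto N(x+\lambda d)-\lambda^2q(d)^2$ is convex.

Near-minimizers for $N(x)$ satisfy $\mathbb E\|x+M\|^2\le\Lambda\|x\|^2+1$. Using them also at $x\pm v$, we obtain from the uniform smoothness of $L^2([0,1];E)$ that
$$0\le N(x+v)+N(x-v)-2N(x)=o(\|v\|).$$
Hence the convex function $N$ is Fréchet differentiable, and therefore $C^1$.

Choose $e^*\in E^*$ with $\langle e^*,e\rangle=1$. Write $t=\langle e^*,x\rangle$ and $Px=x-te$. Fix $0<\varepsilon\le1/4$ with $8\sqrt\varepsilon<\rho$, and define
$$R(x)=N(Px)+t^2,\qquad\Psi_0(x)=R(x)^2+N(Px)-\varepsilon t^2,\qquad\Psi=\Psi_0+ce^*.$$
Since $\Psi_0(te)=t^4-\varepsilon t^2$, the function $\Psi$ is not convex.

Fix $\zeta\in Z$ and a line $\lambda\mapsto x+\lambda d$. Put $s=\langle e^*,d\rangle$, and let dots denote derivatives along this line. We have
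$$\dot\Psi_0=(2R+1)\dot R-2(1+\varepsilon)ts.$$
Moreover $\ddot R\ge2s^2$ in the sense of measures, so
$$\ddot\Psi_0\ge2\mu,\qquad\mu:=\dot R^2+2Rs^2+q(Pd)^2-\varepsilon s^2.$$
The function $\mu$ is continuous. Put
$$k(\lambda)=\langle\Psi'(x+\lambda d)-\zeta,d\rangle=\dot\Psi_0-\langle\zeta-ce^*,d\rangle.$$
We must show that $k(0)\ge0$ implies $k(1)\ge0$. If $s=0$, then $\mu\ge0$ and $k$ is nondecreasing.

Let $s\ne0$. At any point where $\mu\le0$,
$$|\dot R|\le\sqrt\varepsilon|s|,\qquad t^2\le R\le\varepsilon/2,\qquad q(Pd)\le|s|/2.$$
At such a point $|\dot\Psi_0|\le4\sqrt\varepsilon|s|<\rho|s|/2$, whereas
$$|\langle\zeta-ce^*,d\rangle|=\big|(\langle\zeta,e\rangle-c)s+\langle\zeta,Pd\rangle\big|\ge\rho\big(|s|-q(Pd)\big)\ge\rho|s|/2.$$
So $k\ne0$ there. Consequently $\mu>0$ at every zero of $k$, and $k$ is strictly increasing near each of its zeros. If $k(0)\ge0>k(1)$, this would fail at the largest zero in $[0,1)$. □

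We can now state the main result.

**Theorem 3.6** *Let $E$ be a UMD space and $\emptyset\neq Z\subset E^*$. The following are equivalent.*

- (i) *$Z$ forces monotonicity.*
- (ii) *Every $C^1$ function $\Psi:E\to\mathbb R$ such that $\Psi'-\zeta$ is pseudomonotone for all $\zeta\in Z$ is convex.*
- (iii) *$Z$ is not projectively $\gamma$-bounded.*

*Proof* Clearly (i) implies (ii), and (iii) implies (i) by Theorem 3.4. Suppose that (iii) fails, and let $q=q_{Z_{e,c}}$. Apply (2.1) pointwise to the martingale differences, and then use Lemma 2.5(ii) and the UMD property. With signs $\varepsilon_k$ independent of the martingale, we get
$$\sum_k\mathbb E\,q(\Delta_k)^2\le C_1\,\mathbb E\Big\|\sum_k\varepsilon_k\Delta_k\Big\|^2\le C_2\,\mathbb E\|M\|^2.$$
By Proposition 3.5, (ii) fails. □

**Corollary 3.7** *If a Banach space $E$ does not have cotype 2, then every subset of $E^*$ with nonempty interior forces monotonicity, and so does some sequence converging to $0$ in norm. If $E$ is UMD and has cotype 2, then no bounded set forces monotonicity.*

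*Proof* The statements about sets with interior and bounded sets follow from Remark 2.4 and Theorems 3.4 and 3.6. If $E$ lacks cotype 2, choose finite subsets $S_k$ of the dual unit ball for which the best constant in (2.1) exceeds $k^3$. Then $\bigcup_kk^{-1}S_k$ is a null sequence that is not $\gamma$-bounded. □

For functions and balls, both differentiability and the UMD assumption can be removed. Recall that $\Psi$ is *robustly quasiconvex* [3] if, for some $r>0$, the function $\Psi-\zeta$ has convex sublevel sets whenever $\|\zeta\|\le r$.

**Theorem 3.8** *Let $E$ be any Banach space. There is a continuous, nonconvex, robustly quasiconvex function on some open convex subset of $E$ if and only if $E$ has an equivalent 2-uniformly convex norm.*

*Proof* If such a norm exists, apply Lemma 2.5(iv) and Proposition 3.5, with $Z$ the unit ball and $c>\|e\|$.

Conversely, let $\Psi$ be such a function. Its restriction to some segment is nonconvex. This restriction is nonincreasing up to a minimizer and nondecreasing afterwards, so it is nonconvex on one of these two parts. After reparametrization, we may assume that $\psi(t)=\Psi(x_0+te)$ satisfies $\psi(t)>\psi(0)$ on $(0,1]$ and is nonconvex on some $[t_1,t_2]\subset(0,1)$.

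Fix $t_0\in(0,t_1)$. Define $e^*$ and $P$ as above, and let $Y=\ker e^*$. For $w$ in a small ball $B_Y$ about $0$ in $Y$, the function $\psi_w(t)=\Psi(x_0+w+te)$ is defined on $[0,1]$ and satisfies $\psi_w(t_0)>\psi_w(0)$. For small $\varepsilon>0$, the quasiconvex function $\psi_w(t)-\varepsilon t$ is still larger at $t_0$ than at $0$, so it is nondecreasing on $[t_0,1]$. Hence $\psi_w$ is strictly increasing there.

After shrinking $B_Y$, the inverse $\theta(c,w)=\psi_w^{-1}(c)\in(t_0,1)$ is defined and continuous on $I\times B_Y$, where $I$ is an open interval containing $[\psi(t_1),\psi(t_2)]$. The function $\theta(\cdot,0)$ is not concave.

Let $r_1=r/\|P\|$, and suppose that $(c\pm s,w\pm v)\in I\times B_Y$ and $|s|\le r_1\|v\|$. By the Hahn–Banach theorem there is $\zeta$ with $\|\zeta\|\le r$, $\langle\zeta,e\rangle=0$ and $\langle\zeta,v\rangle=s$. The function $\Psi-\zeta$ takes the same value at the two points
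$$x_0+w\pm v+\theta(c\pm s,w\pm v)e.$$
So $\Psi\le c$ at their midpoint, which means that
$$\theta(c+s,w+v)+\theta(c-s,w-v)\le2\theta(c,w).\tag{3.8}$$

Choose $0\le\omega\in C_c^\infty(I)$ with $\int\theta(c,0)\omega''(c)\,dc>0$, and put
$$m(s,w)=\int\theta(c+s,w)\,\omega(c)\,dc.$$
Near $(0,0)$ we have $\partial_s^2m\ge\delta$ for some $\delta>0$. Integrate (3.8) against $\omega$ for $s=r_1\|v\|$ and for $s=-r_1\|v\|$, and add the results. For small $w$ and $v$, this gives
$$m(0,w+v)+m(0,w-v)+\delta r_1^2\|v\|^2\le2m(0,w).$$

Thus $n(w)=2m(0,0)-m(0,w)-m(0,-w)$ is even, continuous and convex near $0$, hence Lipschitz there. It also satisfies $n(0)=0$ and $n(w)\ge\delta r_1^2\|w\|^2$. A small sublevel set $\{n\le\eta\}$ is therefore the unit ball of an equivalent norm on $Y$; compare [5]. If $w\pm v$ lie in this set, then $n(w)\le\eta-\delta r_1^2\|v\|^2$. So the set contains a ball about $w$ whose radius is a fixed multiple of $\|v\|^2$. This norm is 2-uniformly convex, and so is the resulting norm on $Y\oplus_2\mathbb R\cong E$. □

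**Remark 3.9** The space $L^1(0,1)$ has cotype 2 but is not reflexive. By Theorem 3.8, its dual unit ball satisfies (ii) of Theorem 3.6 but not (iii). So that theorem does not extend to all Banach spaces. Outside the UMD class, we do not have an exact description of the sets that force monotonicity.

## 4 Existence Results and Optimal Control

In this section $E$ is reflexive, and $K\subset D$ is nonempty, closed in $E$, and convex. For $\xi\in E^*$, consider the problem
$$\text{find }x\in K\text{ such that }\ \langle Fx-\xi,y-x\rangle+g(x,y)+h(x,y)\ge0\quad\forall y\in K.\tag{4.1}$$
Denote its solution set by $\operatorname{Sol}(\xi)$. We make the following assumptions.

- **(H1)** $F:D\to E^*$ is hemicontinuous, and $F-\zeta$ is quasimonotone for three non-collinear points $\zeta$.
- **(H2)** $g,h:K\times K\to\mathbb R$ vanish on the diagonal and are convex in the second variable. Each $g(\cdot,y)$ is sequentially weakly upper semicontinuous, and each $h(x,\cdot)$ is lower semicontinuous.
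- **(H3)** $h(x,y)+h(y,x)\le0$, and $h$ is maximal in the sense of [4]: if $\psi:K\to\mathbb R$ is convex, $\psi(x)=0$ and $\psi\ge h(\cdot,x)$, then $\psi\ge-h(x,\cdot)$.
- **(H4)** For some $y_0\in K$,
$$\frac{\langle Fx,y_0-x\rangle+g(x,y_0)-h(y_0,x)}{\|x\|}\to-\infty\qquad(x\in K,\ \|x\|\to\infty).$$

Condition (H4) is empty when $K$ is bounded. By (H2) and (H3), $x$ solves (4.1) exactly when
$$\langle Fx-\xi,y-x\rangle+g(x,y)\ge h(y,x)\tag{4.2}$$
for all $y\in K$. With Theorem 3.1 available, we can follow the classical scheme of [4, 7, 9].

**Lemma 4.1** *Assume (H1)–(H3). Let $(x_\alpha)$ be a bounded net in $K$ with $x_\alpha\rightharpoonup x$, and let $\xi_\alpha\to\xi$ in norm. Suppose that for each $y\in K$ the pair $(x_\alpha,\xi_\alpha)$ eventually satisfies (4.2). Then $x\in\operatorname{Sol}(\xi)$.*

*Proof* We have $x\in K$. By the Eberlein–Šmulian theorem, $g(\cdot,y)$ is weakly upper semicontinuous on bounded subsets of $K$. Also, $h(y,\cdot)$ is weakly lower semicontinuous. Taking $y=x$ in (4.2) therefore gives $\limsup\langle Fx_\alpha,x_\alpha-x\rangle\le0$. By Theorem 3.1(i),
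$$\langle Fx_\alpha,y-x_\alpha\rangle\to\langle Fx,y-x\rangle\qquad(y\in K).$$
We can now pass to the limit in (4.2). □

**Theorem 4.2** *Under (H1)–(H4), the set $\operatorname{Sol}(\xi)$ is nonempty and weakly compact for every $\xi\in E^*$. Moreover, $\operatorname{Sol}$ maps bounded sets to bounded sets.*

*Proof* Let $A\subset K$ be a finite set containing $y_0$, and put $K_A=\operatorname{conv}A$. For $y\in K_A$, let $\Gamma(y)$ be the set of $x\in K_A$ satisfying (4.2). It is closed by (H2) and Theorem 3.1(ii). If $x=\sum\lambda_iy_i$ is a convex combination in $K_A$, then
$$\sum_i\lambda_i\big[\langle Fx-\xi,y_i-x\rangle+g(x,y_i)\big]\ge0\ge\sum_{i,j}\lambda_i\lambda_jh(y_i,y_j)\ge\sum_i\lambda_ih(y_i,x).$$
So $x\in\Gamma(y_i)$ for some $i$. Lemma 2.6 gives a point $x_A$ satisfying (4.2) for all $y\in K_A$.

By (H4), the points satisfying (4.2) with $y=y_0$ are bounded, uniformly for $\xi$ in a bounded set. Hence $(x_A)$ has a weakly convergent subnet, and its limit is a solution by Lemma 4.1. The same bound and the same lemma give the remaining assertions. □

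The next theorem shows that two translations are never enough in infinite dimensions.

**Theorem 4.3** *Let $E$ be reflexive and infinite-dimensional. The following are equivalent.*

- (i) *$Z$ contains three non-collinear points or is a dense subset of a line.*
- (ii) *For every hemicontinuous $Z$-quasimonotone $F:E\to E^*$, every nonempty bounded closed convex $K$, and every $\xi\in E^*$, problem (4.1) with $g=h=0$ has a solution.*

*If (i) fails, then (ii) fails for a bounded Lipschitz operator $F$ such that $F-\zeta$ is pseudomonotone for all $\zeta\in Z$.*

*Proof* If $Z$ is not collinear, apply Theorem 4.2. Suppose $Z$ is dense in a line. For any $e$ and $c$, either (2.2) fails, or $\langle\cdot,e\rangle$ is constant on the line and $Z_{e,c}$ is unbounded. By Theorem 3.4, $F$ is monotone, so Theorem 4.2 applies again.

Now suppose (i) fails. Then there are $\zeta_0\in E^*$ and $\xi_1\ne0$ such that
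$$Z\subset\{\zeta_0+\lambda\xi_1:|\lambda|>1\}.$$
Choose $\xi_2$ independent of $\xi_1$, and choose $e_1,e_2$ with $\langle\xi_i,e_j\rangle=\delta_{ij}$. Let $(w_n)$ be a normalized basic sequence in $\ker\xi_1\cap\ker\xi_2$. By reflexivity, $w_n\rightharpoonup0$. Put
$$p_n=\frac{e_1}{n}+\frac{e_2}{n^2}+w_n,\qquad K=\Big\{\sum_n\lambda_np_n:\lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\}.$$
Since $p_n\rightharpoonup0$, the convex set $K$ is weakly compact.

Because $(w_n)$ is basic, the segments $[w_n,w_{n+1}]$ stay at a uniformly positive distance from $0$. They are the images of $[p_n,p_{n+1}]$ under a bounded projection. So $\Pi=\bigcup_n[p_n,p_{n+1}]$ has distance $\delta>0$ from $0$. Define
$$a(x)=\min\{2\|x\|/\delta,2\}-1,\qquad Fx=\zeta_0+a(x)\xi_1,\qquad\xi=\zeta_0-\xi_2.$$
For $|\lambda|>1$, the function $a-\lambda$ has constant nonzero sign. Hence $F-\zeta$ is pseudomonotone for every $\zeta\in Z$.

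A solution $x$ would minimize the functional $a(x)\xi_1+\xi_2$ on $K$. The value of this functional at $\sum\lambda_np_n$ is $\sum\lambda_n(a(x)/n+1/n^2)$. If $a(x)\ge0$, the only minimizer is $0$, but $a(0)=-1$. If $a(x)<0$, the numbers $a(x)/n+1/n^2$ attain a negative minimum at one index or at two consecutive indices. Then $x\in\Pi$, so $a(x)=1$. Both cases are impossible. □

Finally, we consider the control problem of [22]. Let $V$ be a reflexive Banach space and $U\subset V$ a nonempty closed convex set. Let $X$ be a Banach space, $\Upsilon\in X$ and $\epsilon>0$. Let $B:V\to E^*$ and $\Sigma:E\to X$ be sequentially weak-to-norm continuous.

**Theorem 4.4** *Under (H1)–(H4), the function*
$$H(u,x)=\|\Sigma(x)-\Upsilon\|^2+\epsilon\|u\|^2$$
*attains its minimum on $\{(u,x):u\in U,\ x\in\operatorname{Sol}(B(u))\}$.*

*Proof* By Theorem 4.2 there is a minimizing sequence $(u_n,x_n)$. The sequence $(u_n)$ is bounded, so along a subsequence $u_n\rightharpoonup u\in U$ and $B(u_n)\to B(u)$. By Theorem 4.2, $(x_n)$ is bounded, and we may assume $x_n\rightharpoonup x$. Lemma 4.1 gives $x\in\operatorname{Sol}(B(u))$. Finally, $H(u,x)\le\liminf H(u_n,x_n)$. □

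Theorem 4.2 of [22] assumes stable pseudomonotonicity with respect to the whole range of $B$. Here three quasimonotone translates suffice, and they need not be related to $B$, $g$ or $h$.

## 5 Examples

Let $\Omega\subset\mathbb R^N$ be nonempty, bounded and open.

**Example 5.1** (Hilbert spaces) By Theorem 3.6 and Remark 2.4, a subset $Z$ of a Hilbert space fails to force monotonicity exactly when
$$|\langle\zeta,e\rangle-c|\ge\delta(1+\|\zeta\|)\qquad(\zeta\in Z)$$
for some $e\neq0$, $c\in\mathbb R$ and $\delta>0$. In $\mathbb R^2$, the curve $\{(t,t^3)\}$ meets every line and so forces monotonicity. The parabola $\{(t,t^2)\}$ does not: take $e=(0,1)$ and $c=-1$.

**Example 5.2** (Small loads) Let $E$ be $L^p(\Omega)$, $W^{m,p}(\Omega)$ or $W_0^{m,p}(\Omega)$, with $1<p<\infty$. These spaces are UMD. For $p\le2$ they have cotype 2. For $p>2$ they do not, since they contain $\ell^p$. By Corollary 3.7, a ball in $E^*$ forces monotonicity if and only if $p>2$.

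**Example 5.3** (Distributed controls) Let $E=W_0^{1,p}(\Omega)$ with $2\le p<\infty$. Let $1<s<\infty$ be such that $E$ embeds in $L^{s'}(\Omega)$, where $s'=s/(s-1)$. Let $Z\subset E^*$ be the unit ball of $L^s(\Omega)$. We claim that
$$Z\text{ forces monotonicity}\iff s<\frac{2N}{N+2}.$$

Here $q_Z(d)=\|d\|_{L^{s'}}$. If $s\ge2N/(N+2)$, the Sobolev inequality gives $q_Z(d)\le C\|\nabla d\|_{L^2}$. So $Z$ is $\gamma$-bounded by Remark 2.4(ii).

Otherwise, fix a nonzero test function $\phi$. For small $\ell>0$, place $n\asymp\ell^{-N}$ functions $d_i=\ell\,\phi((\cdot-x_i)/\ell)$ with disjoint supports in $\Omega$. Then $\mathbb E\|\sum\gamma_id_i\|_E^p$ stays bounded, while
$$\sum_iq_Z(d_i)^2\asymp\ell^{\,N+2-2N/s}\to\infty\qquad(\ell\to0).$$
Thus $Z$ is not $\gamma$-bounded, and Theorem 3.6 proves the claim.

For instance, let $N=p=3$ and $1<s<6/5$. The control operator $L^s(\Omega)\to E^*$ is then compact, and stability with respect to the image of its unit ball already implies monotonicity.

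**Example 5.4** (Hemivariational inequalities) Let $E$ be reflexive and $K\subset D$ nonempty, bounded, closed and convex. Let $T:E\to L^p(\Omega;\mathbb R^k)$ be linear and compact, let $J$ be locally Lipschitz on $L^p(\Omega;\mathbb R^k)$, and let $\phi:K\to\mathbb R$ be convex and lower semicontinuous. The Clarke derivative $J^\circ$ is jointly upper semicontinuous and is sublinear in the direction [10]. Hence
$$g(x,y)=\phi(y)-\phi(x)+J^\circ(Tx;Ty-Tx),\qquad h=0$$
satisfy (H2) and (H3). If $F$ satisfies (H1), then for every $\xi\in E^*$ there is $x\in K$ such that
$$\langle Fx-\xi,y-x\rangle+\phi(y)-\phi(x)+J^\circ(Tx;Ty-Tx)\ge0\qquad\forall y\in K,$$
and Theorem 4.4 gives an optimal control. No stability with respect to the generalized gradients of $J$ is needed. By Theorem 3.6, nonmonotone operators satisfying (H1) exist on every UMD space of dimension at least two.
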